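\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hg}{\hat{g}}

\title{\sc The Value of Knowing the Age of a Subsidy:\\ Sharp Bounds for a Linear Investment Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how much a firm loses by timing an investment without using the age of the current subsidy. The price is a switching geometric Brownian motion, and the payoff is linear in the price and settled on investment. The subsidy runs through $k$ levels in a fixed order, with independent durations. For a given initial price, we divide the optimal value by the value of the best rule that depends only on the current price and level.

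When the durations have log-concave densities, the supremum of this ratio is exactly $ek$. When, in addition, no revision improves the payoff or the market coefficients, it is exactly $e$, for every $k$. Without log-concavity there is no constant bound, even for one level: the supremum is $en$ for mixtures of $n$ log-concave laws, and it grows like $\log\kappa$ for hazard rates that vary by a factor $\kappa$.
\end{abstract}

\section{Introduction}

In the basic model of Real Options, due to McDonald and Siegel \cite{MS} and developed by Dixit and Pindyck \cite{DP}, a firm invests when the price reaches a constant trigger. This description survives when a subsidy may be revised at exponential times, as in Boomsma and Linnerud \cite{BL} and Adkins and Paxson \cite{AP}. The decision then depends only on the current price and the current level of support.

Oliveira and Perkowski \cite{OP} allow the rate of revision to depend on the time elapsed since the last revision, which we call the \emph{age} of the subsidy. They characterize the value function through a system of Hamilton--Jacobi--Bellman equations in which the age is a state variable. For constant rates and a one-dimensional diffusion they obtain a stronger result, in which the age disappears and the optimal time is the first entry of the price and level into a fixed set. We ask how far this conclusion extends: if the rates depend on the age, how much of the optimal value can a rule of that form still secure?

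We work in the case of their model where (1) the price is a switching geometric Brownian motion, (2) the investment has a linear payoff, determined by the level in force when it is made, and (3) the $k$ levels are visited in a fixed order. Let $\R\geq1$ be the optimal value divided by the value of the best rule that ignores the age. This rule may be chosen knowing the model and the initial price.

Two lines of earlier work are close to this question. In option pricing, Bjerksund and Stensland \cite{BS} and Broadie and Detemple \cite{BD} approximate American options by constant exercise boundaries. Their rules also exercise at maturity, and so still use a clock. In the theory of prophet inequalities, Alijani, Banerjee, Gollapudi, Munagala and Wang \cite{ABGMW} consider independent, identically distributed offers and a random horizon. They show that a fixed threshold earns half of the expected maximum if the horizon has a nondecreasing hazard rate, and that no constant is possible for general horizons. We are not aware of an earlier bound on $\R$. The number $e$ enters our proofs through a classical inequality for monotone hazard rates (Barlow and Marshall \cite{BM}), which is used for posted prices by Dhangwatnotai, Roughgarden and Yan \cite{DRY}, among others. To verify its hypothesis we use total positivity, in the manner of Karlin \cite{Karlin} and Esary, Marshall and Proschan \cite{EMP}.

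Call the scheme a \emph{phase-out} if no revision raises the payoff, the drift or the volatility, or lowers the interest rate. We prove the following, where the lower bounds come from explicit examples.
\begin{center}
\begin{tabular}{lll}
\hline
Scheme & Durations of the levels & $\sup\R$\\
\hline
phase-out, any $k$ & log-concave densities & $e$\\
general, $k$ levels & log-concave densities & $ek$\\
phase-out, any $k$ & as above, but the first is a mixture of $n$ & $en$\\
one level & mixture of $n$ exponential laws & $n$\\
one level & rate varying by a factor of at most $\kappa$ & order $\log\kappa$, as $\kappa\to\infty$\\
\hline
\end{tabular}
\end{center}
The first line is the main result. A single level can already cost a factor arbitrarily close to $e$, but in a phase-out these losses do not accumulate. It covers Gamma and Weibull durations with shape at least one. These are worst-case statements, and the extremal projects are unlikely to become profitable before the support ends.

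Sections \ref{S process} and \ref{S problem} introduce the process and the stopping problem. Section \ref{S upper} proves the upper bounds in the first three lines of the table, and Section \ref{S lower} shows that they are optimal. Section \ref{S single} treats the last two lines.

\section{The stochastic process}\label{S process}

The subsidy passes through the levels $1,\ldots,k$, in this order. Their durations $T_1,\ldots,T_k$ are independent, with
\[
\overline F_i(t)\equiv P(T_i>t)=\exp\Big(-\int_0^t\lambda_i(u)\,du\Big),
\]
where the rates $\lambda_i:[0,\infty)\to[0,\infty)$ are continuous. We suppose that $T_i<\infty$ almost surely for $i<k$. The last level may be permanent, which corresponds to $\lambda_k\equiv0$.

Let $\nu_0=0$ and $\nu_i=T_1+\cdots+T_i$. For $s\in[\nu_{i-1},\nu_i)$, the level is $\theta_s=i$ and the age is $\zeta_s=s-\nu_{i-1}$. At time $\nu_k$ the investment opportunity is lost. We represent this by an absorbing level $k+1$, with the same coefficients as level $k$. The price and the accumulated interest are given by
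\[
dX_s=\alpha_{\theta_s}X_s\,ds+\sigma_{\theta_s}X_s\,dW_s,\qquad \rho_s=\int_0^sr_{\theta_u}\,du,
\]
where $W$ is a Brownian motion independent of the durations. The next assumption holds throughout.

\begin{assumption}\label{A coefficients}
For every $i$, we have $\sigma_i>0$, $r_i>0$ and $\delta_i\equiv r_i-\alpha_i>0$.
\end{assumption}

\section{Optimal stopping problem}\label{S problem}

Investing at price $x$ in level $i\leq k$ pays $g_i(x)=(a_ix-K_i)^+$, where $a_i,K_i>0$. We set $g_{k+1}=0$. For an initial condition $(X_0,\zeta_0,\theta_0)=(x,t,i)$ and a stopping time $\tau$ of $(X,\theta)$, let
\[
J(x,t,i,\tau)=E_{x,t,i}\big[e^{-\rho_\tau}g_{\theta_\tau}(X_\tau)1_{\{\tau<\infty\}}\big],\qquad V^*(x,t,i)=\sup_\tau J(x,t,i,\tau).
\]

The discounted payoff is right-continuous, is left-continuous over stopping times and tends to zero. Its supremum is integrable, because $(e^{-\rho}X)^p$ is a supermartingale for some $p>1$. We may therefore use two facts from the general theory (see Shiryaev \cite[Chapter 3]{Shiryaev} and Peskir and Shiryaev \cite[Section 2]{PS}).
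\begin{itemize}
\item[S.1] The time $\tau^*=\inf\{s\geq0:V^*(X_s,\zeta_s,\theta_s)=g_{\theta_s}(X_s)\}$ is optimal, and the equality holds at $\tau^*$ when it is finite. The process $e^{-\rho}V^*(X,\zeta,\theta)$, stopped at $\tau^*$, is a uniformly integrable martingale.
\item[S.2] The value does not increase if we allow stopping times of a larger filtration in which $(X,\zeta,\theta)$ is still strong Markov.
\end{itemize}

\begin{defi}
An \emph{age-free rule} is a time $\tau=\inf\{s<\nu_k:X_s\in S_{\theta_s}\}$, where $S_1,\ldots,S_k$ are closed subsets of $(0,\infty)$. It is a \emph{trigger rule} if $S_i=[e^{b_i},\infty)$, with $b_i\in(-\infty,\infty]$. For $x>0$, we define
\[
U(x)=\sup_{\tau\text{ age-free}}J(x,0,1,\tau),\qquad \R=\frac{V^*(x,0,1)}{U(x)}.
\]
\end{defi}

For constant rates, $\tau^*$ is age-free and $\R=1$.

It is convenient to use the price as num\'eraire. By Girsanov's theorem,
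\begin{equation}\label{numeraire}
J(x,t,i,\tau)=x\,\hE\Big[e^{-\int_0^\tau\delta_{\theta_s}ds}\,\hg_{\theta_\tau}(Y_\tau)1_{\{\tau<\infty\}}\Big],\qquad \hg_i(y)=e^{-y}g_i(e^y).
\end{equation}
Under the new measure $\hP$, the durations keep their law and $Y=\log X$ satisfies
\[
dY_s=\beta_{\theta_s}ds+\sigma_{\theta_s}dB_s,\qquad\beta_i=\alpha_i+\sigma_i^2/2,
\]
for an independent Brownian motion $B$. For $i\leq k$, the function $\hg_i(y)=(a_i-K_ie^{-y})^+$ is bounded and nondecreasing. It vanishes below the break-even point $\ell_i=\log(K_i/a_i)$ and is concave on $[\ell_i,\infty)$. We write
\[
v_i(y)=e^{-y}V^*(e^y,0,i).
\]
Since the increments of $Y$ do not depend on $Y_0$, each $v_i$ is nondecreasing.

\section{Upper bounds}\label{S upper}

In this section we construct trigger rules that earn a fixed fraction of $V^*$. We call a law \emph{admissible} for level $i$ if it has a log-concave probability density, or if $i=k$ and its hazard rate is nondecreasing.

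\begin{assumption}\label{A durations}
The laws of $T_2,\ldots,T_k$ are admissible, and the law of $T_1$ is a mixture of $n$ admissible laws.
\end{assumption}

The case $n=1$ contains all models with log-concave densities. We repeatedly use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function. In particular, every admissible law has a log-concave survival function, and hence a nondecreasing hazard rate.

\subsection{Log-concavity at random times}

For $y,t>0$, let $p_y(t)=y(2\pi t^3)^{-1/2}e^{-y^2/2t}$ be the density of the first passage time of a standard Brownian motion to $y$.

\begin{lemma}\label{L transform}
If $\varphi:(0,\infty)\to[0,\infty)$ is bounded and log-concave, then $\Lambda_\varphi(y)=\int_0^\infty\varphi(t)p_y(t)\,dt$ is continuous and log-concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. Since $p_y*p_z=p_{y+z}$,
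\[
\Lambda_\varphi(y+z)=\iint p_y(s)\varphi(s+t)p_z(t)\,ds\,dt.
\]
Fix $y<z$ and put $A(s,s')=p_y(s)p_z(s')-p_y(s')p_z(s)$. The ratio $p_z/p_y$ is increasing, so $A(s,s')\geq0$ for $s<s'$. Two applications of the Cauchy--Binet formula give
\begin{multline*}
\Lambda_\varphi(2y)\Lambda_\varphi(2z)-\Lambda_\varphi(y+z)^2\\
=\iint_{s<s'}\iint_{t<t'}A(s,s')A(t,t')\big[\varphi(s+t)\varphi(s'+t')-\varphi(s+t')\varphi(s'+t)\big]\,dt\,dt'\,ds\,ds'.
\end{multline*}
The bracket is nonpositive because $\varphi$ is log-concave. Thus $\Lambda_\varphi$ is midpoint log-concave, and continuity completes the proof.
\end{proof}

Let $\eta_1,\ldots,\eta_k$ be exponential variables with rates $\delta_1,\ldots,\delta_k$, independent of each other and of everything else. The discounting in \eqref{numeraire} amounts to killing the project if its age in level $i$ reaches $\eta_i$. Define
\[
M_i=\max_{0\leq s\leq T_i\wedge\eta_i}\big(Y_{\nu_{i-1}+s}-Y_{\nu_{i-1}}\big)
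\]
and, for $i<k$, $D_i=Y_{\nu_i}-Y_{\nu_{i-1}}$. The variables attached to different levels are independent.

\begin{lemma}\label{L level}
Suppose that the law of $T_i$ is admissible. Then:
\begin{itemize}
\item[(a)] $y\mapsto\hP(M_i\geq y)$ is continuous and log-concave on $\mathbb R$;
\item[(b)] if $i<k$, the measure $\hP(T_i<\eta_i,\,M_i\in dm,\,D_i\in dz)$ has a log-concave density $q_i(m,z)$.
\end{itemize}
\end{lemma}

\begin{proof}
After dividing the increments by $\sigma_i$, we deal with a Brownian motion with unit variance and some drift $\beta$. Its first passage time to $y>0$ has the (possibly defective) density $e^{\beta y-\beta^2t/2}p_y(t)$. Hence
\[
\hP(M_i\geq y)=e^{\beta y}\Lambda_\varphi(y),\qquad\varphi(t)=\overline F_i(t)e^{-(\delta_i+\beta^2/2)t}.
\]
By Lemma \ref{L transform}, this is log-concave on $(0,\infty)$. It is also nonincreasing and tends to $1$ as $y\downarrow0$. Its extension by $1$ to $(-\infty,0]$ is therefore log-concave, which proves (a).

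By the reflection principle, the maximum and the endpoint at time $t$ have the density $2e^{\beta z-\beta^2t/2}p_{2m-z}(t)$ on the convex set $\{m>\max(0,z)\}$. If $f_i$ is the density of $T_i$, then on this set
\[
q_i(m,z)=2e^{\beta z}\Lambda_\psi(2m-z),\qquad\psi(t)=f_i(t)e^{-(\delta_i+\beta^2/2)t}.
\]
Lemma \ref{L transform} now gives (b).
\end{proof}

\subsection{Trigger rules}

Fix $x>0$ and a trigger rule $\tau_b$ with parameters $b_1,\ldots,b_k$. Let $\mu_1$ be the unit mass at $\log x$, and define
\begin{equation}\label{entry}
\mu_{i+1}(dz)=\int\hP(T_i<\eta_i,\ y+M_i<b_i,\ y+D_i\in dz)\,\mu_i(dy),\qquad i<k.
\end{equation}
Thus $\mu_i$ is the law of $Y_{\nu_{i-1}}$, restricted to the event that neither investment nor killing has occurred before level $i$. Let $\pi_i$ be the convolution of $\mu_i$ with the law of $M_i$, and let $\Phi_i(y)=\pi_i([y,\infty))$. These objects depend on the rule only through $b_1,\ldots,b_{i-1}$.

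If level $i$ is entered at $y$ and $y+M_i>b_i$, then the firm invests during that level, before killing, with $Y\geq b_i$. Since $M_i$ has no atoms,
\begin{equation}\label{trigger value}
J(x,0,1,\tau_b)\geq x\sum_{i=1}^k\hg_i(b_i)\Phi_i(b_i).
\end{equation}
Here and below, $\hg_i(b)\Phi_i(b)$ is zero if $b=\infty$.

\begin{lemma}\label{L price}
Let Assumption \ref{A durations} hold, and fix $b_1,\ldots,b_{i-1}$. For every $m\in[\ell_i,\infty]$ there is $b\in[m,\infty]$ such that
\[
\int_{[m,\infty)}\hg_i\,d\pi_i\leq en\,\hg_i(b)\Phi_i(b).
\]
\end{lemma}

\begin{proof}
Suppose first that $n=1$. By \eqref{entry}, the density of $\mu_{j+1}$ at $z$ is
\[
\iint q_j(u-y,z-y)1_{\{u<b_j\}}\,du\,\mu_j(dy).
\]
Lemma \ref{L level}(b), Pr\'ekopa's theorem and induction show that $\mu_2,\ldots,\mu_i$ have log-concave densities. By Lemma \ref{L level}(a), the function $\Phi_i(u)=\int\hP(M_i\geq u-y)\,\mu_i(dy)$ is then continuous and log-concave.

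The next step is the classical argument for monotone hazard rates. We may assume that $m<\infty$ and $\Phi_i(m)>0$. Let $\xi$ have the law $\pi_i$ conditioned on $[m,\infty)$. Its tail is log-concave, so $b=E[\xi]$ is finite. The variable $\Phi_i(\xi)/\Phi_i(m)$ is uniform on $(0,1)$, and Jensen's inequality gives
\[
\log\frac{\Phi_i(b)}{\Phi_i(m)}\geq E\Big[\log\frac{\Phi_i(\xi)}{\Phi_i(m)}\Big]=-1,\qquad \hg_i(b)\geq E[\hg_i(\xi)].
\]
Together, these inequalities prove the claim for $n=1$.

For general $n$, conditioning on the component of the mixture writes $\pi_i$ as a sum of $n$ measures of the kind just considered. One of them carries at least $1/n$ of the integral, and we apply the preceding argument to it.
\end{proof}

\begin{teo}\label{T general}
Under Assumption \ref{A durations}, for every $x>0$ some trigger rule earns at least $V^*(x,0,1)/(enk)$. In particular, $\R\leq enk$.
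\end{teo}

\begin{proof}
Define the measures $\pi_i$ with all triggers infinite. An investment in level $i$, made before killing, pays at most $\hg_i(Y_{\nu_{i-1}}+M_i)$ in units of the price. Hence
\[
v_1(\log x)\leq\sum_{i=1}^k\int_{[\ell_i,\infty)}\hg_i\,d\pi_i.
\]
Choose the index $i$ of the largest term. Take $b_i$ from Lemma \ref{L price} with $m=\ell_i$, leave the other triggers infinite, and use \eqref{trigger value}.
\end{proof}

\subsection{The phase-out result}

We now remove the factor $k$ for schemes in which the support only deteriorates.

\begin{defi}
The scheme is a \emph{phase-out} if, for all $i<k$,
\[
g_i\geq g_{i+1}\ \text{on }(0,\infty),\qquad\alpha_i\geq\alpha_{i+1},\qquad\sigma_i\geq\sigma_{i+1},\qquad r_i\leq r_{i+1}.
\]
\end{defi}

This holds, for instance, if the market coefficients do not depend on the level, $a_i$ is nonincreasing and $K_i$ is nondecreasing. In every phase-out, $a_i\geq a_{i+1}$.

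\begin{lemma}\label{L monotone}
In a phase-out with nondecreasing rates $\lambda_2,\ldots,\lambda_k$, we have $V^*(x,t,i)\geq V^*(x,0,i+1)$ for all $x>0$, $t\geq0$ and $i\leq k$.
\end{lemma}

\begin{proof}
Take a Poisson random measure $N$ of unit intensity on $(0,\infty)^2$ and Brownian motions $W'$ and $W''$, all independent. Construct chains $(\theta,\zeta)$ and $(\theta',\zeta')$, started at $(i,t)$ and $(i+1,0)$, by letting each of them jump at an atom $(s,u)$ of $N$ when $u$ does not exceed its current rate.

The lexicographic inequality $(\theta,\zeta)\leq(\theta',\zeta')$ is preserved. Indeed, if $\theta<\theta'$, a jump of the first chain leads to $(\theta+1,0)$, which respects it. If $\theta=\theta'$, the second chain has at least the rate of the first, so it jumps whenever the first does.

Let $X'$ be the price driven by $\theta'$ and $W'$, with $X_0'=x$, and let $\rho'$ be the corresponding interest. Put $X=X'\Gamma$, where $\Gamma_0=1$ and
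\[
d\Gamma_s=(\alpha_{\theta_s}-\alpha_{\theta'_s})\Gamma_s\,ds+\big(\sigma_{\theta_s}^2-\sigma_{\theta'_s}^2\big)^{1/2}\Gamma_s\,dW''_s.
\]
Then $(X,\zeta,\theta)$ is the process of Section \ref{S process} started at $(x,t,i)$, and it is strong Markov in the joint filtration.

If $\tau$ is a stopping time of $(X',\theta')$, then $E[\Gamma_\tau\mid N,W']\geq1$ on $\{\tau<\infty\}$. The payoffs are convex and nondecreasing in the price. Hence S.2, Jensen's inequality and the ordering of the levels give
\[
V^*(x,t,i)\geq E\big[e^{-\rho_\tau}g_{\theta_\tau}(X'_\tau\Gamma_\tau)1_{\{\tau<\infty\}}\big]\geq E\big[e^{-\rho'_\tau}g_{\theta'_\tau}(X'_\tau)1_{\{\tau<\infty\}}\big].
\]
Taking the supremum over $\tau$ finishes the proof.
\end{proof}

The next proposition explains why the losses do not accumulate. A path is charged either to the maximum of the current level or to the value of the next level, never to both.

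\begin{prop}\label{P step}
Under the hypotheses of Lemma \ref{L monotone}, for each $i\leq k$ there is $m_i\in[\ell_i,\infty]$ such that, for all $y$,
\begin{equation}\label{step}
v_i(y)\leq\hE\Big[\hg_i(y+M_i)1_{\{y+M_i\geq m_i\}}+v_{i+1}(y+D_i)1_{\{y+M_i<m_i,\ T_i<\eta_i\}}\Big].
\end{equation}
For $i=k$, the second term is omitted.
\end{prop}

\begin{proof}
The price is linear in its initial value, $e^{-\rho}X$ is a supermartingale, and $g_j$ is $a_i$-Lipschitz for $j>i$. Therefore $V^*(\cdot,0,i+1)$ is $a_i$-Lipschitz. It follows that
\[
x\mapsto a_ix-K_i-V^*(x,0,i+1)
\]
is continuous and nondecreasing, and it is negative for $x<e^{\ell_i}$. It is thus nonnegative exactly on a set $[e^{m_i},\infty)$, with $m_i\in[\ell_i,\infty]$. In particular,
\begin{equation}\label{crossing}
v_{i+1}\leq\hg_i\quad\text{on }[m_i,\infty).
\end{equation}

Start the process at $(e^y,0,i)$. By S.1 and the change of num\'eraire,
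\begin{equation}\label{dpp}
v_i(y)=\hE\Big[\hg_i(Y_{\tau^*})1_{\{\tau^*<T_i\wedge\eta_i\}}+v_{i+1}(Y_{T_i})1_{\{T_i\leq\tau^*,\ T_i<\eta_i\}}\Big].
\end{equation}
On $\{\tau^*<T_i\}$ we have $g_i(X_{\tau^*})=V^*(X_{\tau^*},\zeta_{\tau^*},i)$. The right-hand side is positive because $\sigma_i>0$, and it is at least $V^*(X_{\tau^*},0,i+1)$ by Lemma \ref{L monotone}. Hence $Y_{\tau^*}\geq m_i$. The first term in \eqref{dpp} therefore vanishes on $\{y+M_i<m_i\}$.

On $\{y+M_i\geq m_i\}$, at most one of the two terms in \eqref{dpp} is nonzero. The first is at most $\hg_i(y+M_i)$. The second is at most $v_{i+1}(y+M_i)$, which is at most $\hg_i(y+M_i)$ by \eqref{crossing}. This proves \eqref{step}.
\end{proof}

\begin{teo}\label{T phaseout}
In a phase-out satisfying Assumption \ref{A durations}, for every $x>0$ some trigger rule earns at least $V^*(x,0,1)/(en)$. In particular, if all durations have log-concave densities, then $\R\leq e$ for any number of levels.
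\end{teo}

\begin{proof}
We choose the triggers in increasing order of $i$. Given $b_1,\ldots,b_{i-1}$, take $b_i\geq m_i$ from Lemma \ref{L price} with $m=m_i$. Integrate \eqref{step} with respect to $\mu_i$. Since $v_{i+1}\geq0$, we may replace $m_i$ by $b_i$ in the second term. By \eqref{entry}, we obtain
\begin{equation}\label{telescope}
\int v_i\,d\mu_i\leq en\,\hg_i(b_i)\Phi_i(b_i)+\int v_{i+1}\,d\mu_{i+1},
\end{equation}
where the last integral is zero for $i=k$. Summing over $i$ and using \eqref{trigger value} gives $V^*(x,0,1)\leq en\,J(x,0,1,\tau_b)$.
\end{proof}

\begin{remark}
Consider a phase-out consisting of one permanent withdrawal, so that $k=2$ and $\lambda_2\equiv0$. Then $\R\leq e$ as soon as $\lambda_1$ is nondecreasing. Indeed, Lemma \ref{L level}(a) uses only the log-concavity of $\overline F_1$, so \eqref{telescope} holds for $i=1$ with $n=1$. In level $2$, the trigger of \cite{MS} is optimal from every price. We do not know whether nondecreasing rates suffice for every phase-out.
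\end{remark}

\section{Lower bounds}\label{S lower}

In this section we show that the constants $e$, $en$ and $ek$ cannot be lowered. In the examples, the price rises almost deterministically, and the possible revision dates are almost known. A firm that knows the age can invest just before a revision, whereas an age-free rule gives up everything above its trigger.

We fix $r>\alpha>0$ and $x=1$. All levels have drift $\alpha$, interest rate $r$ and a common volatility $\sigma$, which will tend to zero. Under $\hP$ we have $Y_s=\beta s+\sigma B_s$, with $\beta=\alpha+\sigma^2/2$. We write $\delta=r-\alpha$ and $G=B_1$.

Take constants $c_i>0$ and $z_i\geq0$, and a random variable $Z\geq0$ with finitely many values. Given $Z$, let the durations be independent Gamma variables with variance $\sigma^4$. Their means are $1-\sigma Z/\beta$ for $T_1$, and $\sqrt\sigma$ for $T_2,\ldots,T_k$. All these variables are independent of $B$. For small $\sigma$ the shape parameters exceed one. The rates are then continuous, and Assumption \ref{A durations} holds with $n$ equal to the number of values of $Z$. Finally, set
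\[
t_i=1+(i-1)\sqrt\sigma,\qquad\ell_i=\beta t_i+\sigma z_i,\qquad a_i=c_ie^\delta/\sigma,\qquad K_i=a_ie^{\ell_i}.
\]
With these choices,
\begin{equation}\label{rescaled}
\hg_i(\ell_i+\sigma u)=c_ie^\delta\,\frac{(1-e^{-\sigma u})^+}{\sigma}\leq c_ie^\delta u^+,
\end{equation}
and the gap in this inequality tends to zero locally uniformly in $u$.

\begin{lemma}\label{L limit}
Let $R_i=G-Z-z_i$. Then
\begin{equation}\label{limit U}
\limsup_{\sigma\to0}U(1)\leq\sup_{u\in[0,\infty]^k}\sum_{i=1}^kc_iu_i\,\hP\big(R_i\geq u_i,\ R_j\leq u_j\text{ for all }j<i\big),
\end{equation}
where terms with $u_i=\infty$ are zero. Suppose also that the numbers $z'+z_i$, indexed by the values $z'$ of $Z$ and the levels $i$, are at least $1$ apart. Then
\begin{equation}\label{limit V}
\liminf_{\sigma\to0}V^*(1,0,1)\geq\sum_{i=1}^kc_i\,\hE\big[R_i1_{\{0<R_i<1\}}\big].
\end{equation}
\end{lemma}

\begin{proof}
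Write $\nu_i=t_i-\sigma Z/\beta+\varepsilon_i$, so that $\hE[\varepsilon_i^2]=i\sigma^4$. Define
\[
R_i^\sigma=\max_{s\leq\nu_i}\frac{Y_s-\ell_i}{\sigma}=\max_{s\leq\nu_i}\Big(B_s-\frac{\beta(\nu_i-s)}{\sigma}\Big)-Z-z_i+\frac{\beta\varepsilon_i}{\sigma}.
\]
Since $\nu_i\to1$ in probability and $B$ is continuous, $R_i^\sigma\to R_i$ in probability. Moreover, $(R_i^\sigma)^+\leq\max_{s\leq\nu_i}B_s+\beta|\varepsilon_i|/\sigma$, which is bounded in $L^2$.

\textbf{Age-free rules:} We have $(\ell_i-\ell_{i-1})/\sigma\to\infty$. Hence the event
\[
A_\sigma=\{Y<\ell_i\text{ on }[0,\nu_{i-1}],\text{ for every }i\}
\]
has probability tending to one. For small $\sigma$, no positive payoff is possible before the first time $H$ at which $Y$ reaches $\ell_1$, and $H\to1$ in probability.

Given an age-free rule, let $u_i=\inf\{u\geq0:e^{\ell_i+\sigma u}\in S_i\}$. Suppose that $A_\sigma$ occurs and the rule obtains a positive payoff in level $i$. By continuity of the path, it stops at $Y=\ell_i+\sigma u_i$, so $R_i^\sigma\geq u_i$. Also $R_j^\sigma\leq u_j$ for $j<i$, since otherwise it would have stopped by the end of level $j$. By \eqref{rescaled}, its discounted payoff on $A_\sigma$ is at most
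\[
e^{\delta(1-H)}\sum_ic_iu_i1_{\{R_i^\sigma\geq u_i,\ R_j^\sigma\leq u_j\text{ for all }j<i\}}.
\]
On the whole space, both this expression and the payoff are bounded by $e^\delta\sum_ic_i(R_i^\sigma)^+$, which is uniformly integrable.

Take almost optimal age-free rules along a sequence $\sigma\to0$ that realizes the upper limit. Pass to a subsequence on which the vectors $u$ converge in $[0,\infty]^k$. The $R_i$ have no atoms, so the displayed expression converges in probability to its counterpart with $H=1$ and $R_i$ in place of $R_i^\sigma$. This proves \eqref{limit U}.

\textbf{A rule that uses the clock:} Consider the deterministic dates
\[
s(i,z')=t_i-\sigma z'/\beta-\sigma^{3/2}.
\]
Invest at the first of them for which $(Y_{s(i,z')}-\ell_i)/\sigma\in(0,1)$. This quantity converges almost surely to $G-z'-z_i$. By the separation hypothesis, almost surely at most one date qualifies for all small $\sigma$. Given $Z=z'$, the level at time $s(i,z')$ is $i$ with probability tending to one, because $\varepsilon_j/\sigma^{3/2}\to0$ in $L^2$ for every $j$. All payoffs are nonnegative, so \eqref{rescaled} and Fatou's lemma give \eqref{limit V}.
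\end{proof}

To choose the constants, let $\Psi(z)=\hP(G\geq z)$ and $w(z)=z/\Psi(z)$. For $z>0$ and $u\geq0$, we have $\Psi(z+u)\leq\Psi(z)e^{-zu}$. Given $G\geq z$, the variable $z(G-z)$ converges in law to a standard exponential variable as $z\to\infty$, and the last inequality makes it uniformly integrable. Therefore
\begin{equation}\label{gauss}
w(z)\,u\,\Psi(z+u)\leq zue^{-zu},\qquad\lim_{z\to\infty}w(z)\,\hE\big[(G-z)1_{\{z<G<z+1\}}\big]=1.
\end{equation}
We also use
\begin{equation}\label{sum}
\sum_{j\in\mathbb Z}z^ju\,e^{-z^ju}\leq\frac1e+\frac1{\log z},\qquad z>1,\quad u\geq0.
\end{equation}
Indeed, $s\mapsto e^se^{-e^s}$ is unimodal, with maximum $1/e$ and integral $1$. The sum of such a function over a grid is at most its maximum plus its integral divided by the mesh.

\begin{teo}\label{T sharp}
Fix $r>\alpha>0$ and integers $k,n\geq1$. Consider the models with $k$ levels, drift $\alpha$, interest rate $r$ and an arbitrary common volatility.
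\begin{itemize}
\item[1)] The supremum of $\R$ over those with log-concave densities is $ek$.
\item[2)] The supremum of $\R$ over the phase-outs satisfying Assumption \ref{A durations} is $en$. It is the same if the admissible laws are required to have log-concave densities.
\end{itemize}
\end{teo}

\begin{proof}
The upper bounds are Theorems \ref{T general} and \ref{T phaseout}. For the lower bounds, fix $z\geq2$. We first let $\sigma\to0$ and then let $z\to\infty$.

For 1), take $Z=0$, $z_i=z+i$ and $c_i=w(z_i)$. By \eqref{gauss}, the right-hand side of \eqref{limit V} tends to $k$. In the sum in \eqref{limit U}, let $i$ be the last index with a nonzero term. Then $z_i+u_i<z_j+u_j$, and so $u_j\geq1$, for every $j<i$. By \eqref{gauss}, the $i$th term is at most $1/e$ and each earlier term is at most $ze^{-z}$. The right-hand side of \eqref{limit U} is thus at most $1/e+kze^{-z}$, which proves 1).

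For 2), suppose first that $k=1$. Take $z_1=0$ and
\[
c_1=\sum_{j=1}^nw(z^j),\qquad\hP(Z=z^j)=\frac{w(z^j)}{c_1},\quad j=1,\ldots,n.
\]
The right-hand side of \eqref{limit V} tends to $n$. By \eqref{gauss} and \eqref{sum}, that of \eqref{limit U} is at most $1/e+1/\log z$. Hence $\R$ comes arbitrarily close to $en$.

For $k>1$, append $k-1$ levels to one of these examples, with the same coefficients, exponential durations and payoff $\epsilon g_1$, where $0<\epsilon<1$. The result is a phase-out. Its optimal value is no smaller, and $U(1)$ increases by at most $\epsilon a_1$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The fixed order of the levels is also needed in Theorem \ref{T phaseout}. In the example for 2) with $k=1$, replace the single level by three stages with the same payoff. The first and last stages are single levels of mean duration $1/3$. The middle stage is one of $n$ levels, selected by the value of $Z$, and has mean duration $1/3-\sigma Z/\beta$. All durations are Gamma with variance $\sigma^4$. With probability tending to one, the last level begins before time $H$, so the proof of Lemma \ref{L limit} gives the same two bounds. Thus $\R$ approaches $en$ with $n+2$ levels, log-concave densities and identical payoffs.
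\end{remark}

\section{The single-level case}\label{S single}

In this section $k=1$, and we drop the index of the level. We keep the market coefficients fixed and allow rates that are not increasing. An example is a firm that faces a constant rate of withdrawal but knows only that it takes one of $n$ values. The duration is then a mixture of exponential laws, whose hazard rate is nonincreasing.

Let $H_y$ be the first time $Y$ reaches $y$. For $q>0$, let $\gamma(q)$ be the positive root of $\frac12\sigma^2\gamma^2+\beta\gamma=q$. The function $\gamma$ is increasing and concave, and
\begin{equation}\label{laplace}
\hE\big[e^{-qH_y}\big]=e^{-\gamma(q)(y-Y_0)},\qquad y\geq Y_0.
\end{equation}

\begin{teo}\label{T single}
Fix any $\alpha$, $\sigma$ and $r$ satisfying Assumption \ref{A coefficients}, and let the payoff and the initial price vary.
\begin{itemize}
\item[1)] The supremum of $\R$ over mixtures of $n$ exponential laws is $n$.
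\item[2)] For $\kappa>1$, the supremum of $\R$ over the rates with $0<\sup\lambda\leq\kappa\inf\lambda$ lies between $(\log\kappa)/(2e)$ and $1+e+\log\kappa$.
\end{itemize}
\end{teo}

\begin{proof}
\textbf{Upper bounds:} In 1), let $\omega_j$ be the weights of the mixture and $V_j$ the optimal value under its $j$th component. Conditioning on the component gives $V^*\leq\sum_j\omega_jV_j$. Each $V_j$ is attained by a trigger rule \cite{MS}, which earns at least $\omega_jV_j$ under the mixture. Hence $\R\leq n$.

In 2), put $\gamma_*=\gamma(\delta+\inf\lambda)$, so that $\gamma(\delta+\sup\lambda)\leq\kappa\gamma_*$ by concavity. For $y\geq\log x$ we have $\Phi(y)=\hE[e^{-\delta H_y}\overline F(H_y)]$. The strong Markov property and \eqref{laplace} give
\begin{equation}\label{tail}
e^{-\kappa\gamma_*u}\,\Phi(y)\leq\Phi(y+u)\leq e^{-\gamma_*u}\,\Phi(y),\qquad u\geq0.
\end{equation}
Let $m=\max(\ell,\log x)$ and $\bar u=U(x)/x$. By \eqref{trigger value}, $\hg\Phi\leq\bar u$. Bounding the payoff by its value at the maximum, and integrating by parts, we get
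\[
v(\log x)\leq\hg(m)\Phi(m)+\int_m^\infty\hg'(y)\Phi(y)\,dy.
\]
Split the integral at $y_1=m+1/(\kappa\gamma_*)$ and $y_2=m+1/\gamma_*$. Concavity gives $\hg(y_2)\leq\kappa\hg(y_1)$ and $\hg'(y_2)\leq\gamma_*\hg(y_2)$. Using \eqref{tail}, the three parts satisfy
\begin{align*}
\hg(m)\Phi(m)+\int_m^{y_1}\hg'\Phi&\leq\hg(y_1)\Phi(m)\leq e\bar u,\\
\int_{y_1}^{y_2}\hg'\Phi&\leq\bar u\int_{y_1}^{y_2}\frac{\hg'}{\hg}\leq\bar u\log\kappa,\\
\int_{y_2}^\infty\hg'\Phi&\leq\frac{\hg'(y_2)\Phi(y_2)}{\gamma_*}\leq\bar u.
\end{align*}
Their sum gives the upper bound.

\textbf{Lower bounds:} Take $z>1$ and $L,\gamma_0>0$. Let $x=a=1$ and $K=e^L$. For $j=1,\ldots,n$, put
\[
\gamma_j=\gamma_0z^j,\qquad h_j=\tfrac12\sigma^2\gamma_j^2+\beta\gamma_j-\delta,\qquad d_j=\beta+\sigma^2\gamma_j.
\]
For large $\gamma_0$, the numbers $h_j$ and $d_j$ are positive and increasing in $j$. Let
\[
\overline F(t)=c\sum_{j=1}^n\gamma_je^{\gamma_jL}e^{-h_jt},
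\]
where $c$ is chosen so that $\overline F(0)=1$. The hazard rate takes its values in $[h_1,h_n]$.

The process $Y$ starts below the break-even point $L$. Hence no age-free rule does better than a trigger at some $L+u$, with $u\geq0$. By \eqref{laplace} and \eqref{sum},
\begin{equation}\label{exp U}
U(1)=c\sup_{u\geq0}\,(1-e^{-u})\sum_j\gamma_je^{-\gamma_ju}\leq c\Big(\frac1e+\frac1{\log z}\Big).
\end{equation}

Now consider the following rule. At time $H_L$, select the index $j$ for which $d_j$ is closest to $L/H_L$, and call this event $A_j$. Then invest when $Y$ reaches $L+1/\gamma_j$. By Girsanov's theorem,
\[
\hE\big[e^{\gamma_jL-(\delta+h_j)H_L}1_{A_j}\big]=P_j(A_j),
\]
where $Y$ has drift $d_j$ under $P_j$. By the law of large numbers, $P_j(A_j)\to1$ as $L\to\infty$. On $A_j$ we keep only the $j$th term of $\overline F$. The strong Markov property and \eqref{laplace} then yield
\[
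V^*(1,0,1)\geq\frac ce\sum_{j=1}^nP_j(A_j)\,\gamma_j\big(1-e^{-1/\gamma_j}\big).
\]
Divide by \eqref{exp U}, let $L\to\infty$, and then let $\gamma_0\to\infty$. The lower limit of $\R$ is at least
\begin{equation}\label{ratio}
\frac{n}{1+e/\log z}.
\end{equation}
Letting $z\to\infty$ proves 1). For 2), take $z=\kappa^{1/(2n)}$. Then $h_n/h_1\to z^{2(n-1)}<\kappa$ as $\gamma_0\to\infty$, so the rate is eventually in the required class. As $n\to\infty$, the bound \eqref{ratio} tends to $(\log\kappa)/(2e)$.
\end{proof}

\end{document}
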